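# Periodic optimal control of reactor models with axial mixing: bang-bang and single-pulse feeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reaction "$A\to$ product" in two isothermal reactor models with axial mixing and constant flow-rate. The inlet concentration is periodic, bounded and of prescribed mean, and the mean outflow of $A$ is minimized. For the dispersed flow tubular reactor with reaction order $n$, and for every dispersion coefficient and period, the steady feed is optimal if $n<1$, all feeds are equivalent if $n=1$, and every optimal feed is bang-bang if $n>1$. For $n>1$, the optimal feed is one rectangular pulse per period, unique up to a time shift, provided that the dispersion or the amplitude is small enough, or the period is long or short enough. For any finite series of stirred tanks and plug flow sections with convex nondecreasing kinetics, the single pulse is optimal for all periods and amplitudes. It is unique up to a shift if the series contains a tank and the first tank has strictly convex kinetics.

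## 1 Introduction

A chemical reactor with nonlinear kinetics can convert more of a periodic feed than of a steady feed with the same mean. This effect has been analyzed for plug flow reactors (PFR) in [7], and by frequency-response methods for sinusoidal inputs in [10]. Yevgenieva, Zuyev, Benner and Seidel-Morgenstern [14, Theorem 2.1] solved the corresponding isoperimetric problem for the PFR over all measurable inputs. For reaction orders $n>1$, every admissible bang-bang input is optimal there, however often it switches. Their proof rests on an explicit solution along characteristics, and they leave the dispersed flow tubular reactor (DFTR) as an open problem.

Once mixing is present, the outlet depends on the whole history of the feed. For scalar dynamics, such as one stirred tank, optimal periodic bang-bang controls were constructed by Bayen, Rapaport and Tani [2]; see [8] for the nonconvex case. Periodic and constant inputs of nonlinear cascades are compared in [11], and feedback stabilization of the DFTR is studied in [15]. The closest parabolic results we know are those of Bogosel, Mazari-Fouquer and Nadin [3] on periodic principal eigenvalues. They show that rearranging the control in time is beneficial for quadratic potentials and in two scaling limits. None of these works determines the optimal feed of a DFTR or of a general series of reactors.

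The contributions of this paper are as follows:

- the three cases of [14, Theorem 2.1] are extended to the DFTR for every dispersion coefficient and period, without the lower bound on the feed that is needed there for $n<1$;
- for $n>1$, one pulse per period is shown to be the only optimal feed of the DFTR, up to shifts, under either of two conditions whose constants do not depend on the dispersion or the period. In particular, small dispersion selects a single shape among the infinitely many optimal controls of the PFR;
- for stirred tanks and plug flow sections in series with convex nondecreasing kinetics, the single pulse is shown to be optimal without any smallness condition.

Section 2 treats the DFTR, and Section 3 treats reactors in series. Section 4 compares several feeding strategies, and Section 5 states what remains open.

## 2 Dispersed flow tubular reactor model

Let $D,v,L,k,n>0$. The DFTR with Danckwerts boundary conditions [4] is described by

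$$\partial_tC_A+v\,\partial_xC_A=D\,\partial_x^2C_A-kC_A^n,\qquad (x,t)\in(0,L)\times\mathbb R,\tag{2.1}$$

$$C_A(0,t)-\tfrac Dv\,\partial_xC_A(0,t)=C_{A_0}(t),\qquad \partial_xC_A(L,t)=0.\tag{2.2}$$

Formally, $D=0$ gives the PFR.

**Definition 2.1.** Let $\tau>0$ and $0<C_{min}<\overline C<C_{max}$. The class $\mathcal U_\tau$ consists of the measurable $\tau$-periodic functions $C_{A_0}:\mathbb R\to[C_{min},C_{max}]$ with mean $\overline C$. The *single pulse* $C_*\in\mathcal U_\tau$ equals $C_{max}$ on $[0,\theta\tau)$ and $C_{min}$ on $[\theta\tau,\tau)$, where
$$\theta=\frac{\overline C-C_{min}}{C_{max}-C_{min}}.$$
Controls that agree almost everywhere are identified.

**Problem 2.1.** Minimize
$$J[C_{A_0}]=\frac v\tau\int_0^\tau C_A(L,t)\,dt$$
over $\mathcal U_\tau$, where $C_A$ is the nonnegative $\tau$-periodic weak solution of (2.1), (2.2).

We use the dimensionless parameters
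$$d=\frac D{vL},\quad T=\frac{v\tau}L,\quad \kappa=\frac{kLC_{max}^{n-1}}v,\quad \alpha=1-\frac{C_{min}}{C_{max}},\quad \sigma^2=2d\int_0^1(1-e^{-y/d})\,dy.$$
Here $\sigma^2$ is the variance of the dimensionless residence time. It satisfies
$$\tfrac12\min\{1,d\}\le\sigma^2\le\min\{1,2d\}.\tag{2.3}$$

**Theorem 2.1.** *Let $D>0$ and $\tau>0$.*

1) *If $n=1$, all controls in $\mathcal U_\tau$ have the same cost.*

2) *If $0<n<1$, the steady control $\overline C$ is optimal.*

3) *If $n>1$, optimal controls exist, and each of them takes only the values $C_{min}$ and $C_{max}$.*

4) *Let $n>1$, $\kappa\le\kappa_0$ and $\alpha\le\alpha_0<1$. There are $\Lambda,\delta>0$, depending only on $n,\theta,\kappa_0,\alpha_0$, such that the optimal controls are exactly the time shifts of $C_*$ whenever*
$$\text{(a)}\quad T\ge\Lambda\sigma\qquad\text{or}\qquad\text{(b)}\quad \varepsilon:=(\kappa+|n-2|)\,\alpha\,\min\{1,\sqrt T/\sigma\}\le\delta.$$

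Below, $M$ denotes a large constant depending only on $n,\theta,\kappa_0,\alpha_0$, which may change from line to line. We write $a\lesssim b$ for $a\le Mb$, and $a\asymp b$ for a two-sided bound. For assertions 1)–3), take $\kappa_0=\kappa$ and $\alpha_0=\alpha$.

Put $\mathbb T=\mathbb R/T\mathbb Z$, $\Omega=(0,1)\times\mathbb T$ and $Q=n\kappa_0$. Let $X$ be the set of measurable functions $\chi:\mathbb T\to[0,1]$, and let $X_\theta$ consist of those with mean $\theta$. Consider the problem
$$w_t+w_x-dw_{xx}+f(x,t,w)=F,\qquad (w-dw_x)|_{x=0}=h,\qquad w_x|_{x=1}=0.\tag{2.4}$$
Weak solutions are taken in $L^2(\mathbb T;H^1)\cap H^1(\mathbb T;(H^1)^*)$, with the bilinear form
$$\mathfrak a(w,\psi)=\int_0^1(dw'\psi'+w'\psi)\,dx+w(0)\psi(0).$$
After scaling, $u=C_A/C_{max}$ solves (2.4) with $F=0$, $h=1-\alpha+\alpha\chi$, $\chi\in X_\theta$ and $f=r(u):=\kappa\min\{u_+,2\}^n$. The truncation is inactive, since the next lemma gives $0\le u\le1$.

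**Lemma 2.2.** *Let $f=r(w)$, or let $f=qw$ with a measurable function $0\le q\le Q$ on $\Omega$. For square integrable $h$ and $F$, problem (2.4) has a unique solution, and it is nondecreasing in $(h,F)$. In the linear case write $w=S_qh+R_qF$. Then*
$$0\le S_Qh\le S_qh\le S_0h\quad(h\ge0),\qquad e^{-Q}\le S_q1\le1,\tag{2.5}$$
$$\|S_qh-S_{\tilde q}h\|_s\le\|q-\tilde q\|_\infty\|S_{\tilde q}h\|_s\qquad(s=2,\infty;\ 0\le\tilde q\le Q).\tag{2.6}$$
*In particular, $\|S_qh\|_s\asymp\|S_0h\|_s$. Moreover, there is a function $p_q$ with $e^{-Q}\le p_q\le1$ and $\|p_q-p_{\tilde q}\|_\infty\le\|q-\tilde q\|_\infty$ such that*
$$\int_{\mathbb T}w(1,t)\,dt=\int_{\mathbb T}p_q(0,t)h(t)\,dt+\iint_\Omega p_qF.\tag{2.7}$$

*Proof.* The form $\mathfrak a(w,w)=d\|w'\|_2^2+\frac12(w(0)^2+w(1)^2)$ is coercive. Fourier series in $t$ and the Lax–Milgram lemma therefore solve the case $f=0$, and the solution operator is compact into $L^2(\Omega)$. Testing the difference of two solutions with its positive part gives comparison and uniqueness. Existence follows from the Fredholm alternative for $f=qw$, and from Schauder's theorem for $f=r$.

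We have $S_01=1$ and $R_01=w_0:=x+d(1-e^{-(1-x)/d})\in[0,1]$. The function $e^{-Qw_0}$ is a subsolution of the problem defining $S_Q1$. Comparison now gives (2.5) and $\|R_q\|_{L^\infty\to L^\infty}\le1$.

The reflection $(x,t)\mapsto(1-x,-t)$ turns the adjoint problem into a problem of the form (2.4). Thus $R_q$ also has norm at most $1$ on $L^1$, and hence on $L^2$. Now (2.6) follows from $S_qh-S_{\tilde q}h=-R_q[(q-\tilde q)S_{\tilde q}h]$.

Finally, put $\check q(x,t)=q(1-x,-t)$ and $p_q(x,t)=(S_{\check q}1)(1-x,-t)$. Testing (2.4) with $p_q$ gives (2.7), and the bounds on $p_q$ follow from (2.5), (2.6). ∎

In Lemmas 2.3–2.8 we assume $n>1$. Define the shift-invariant functional
$$\Phi[\chi]=\frac1{\kappa\alpha^2}\int_{\mathbb T}u(1,t)\,dt,\qquad\text{so that}\qquad J=\frac{vC_{max}\kappa\alpha^2}{T}\,\Phi.$$
We identify sets with their indicator functions and write $|A|$ for Lebesgue measure.

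**Lemma 2.3.** *The functional $\Phi$ is smooth near $X$ in $L^\infty(\mathbb T)$. For $\chi\in X$, its first derivative has a bounded density $\phi_\chi$, and*
$$\Phi''[\chi](h,\tilde h)=-\iint_\Omega W\,S_qh\,S_q\tilde h,\tag{2.8}$$
*where $q=n\kappa u^{n-1}\in[0,Q]$ and $W=n(n-1)p_qu^{n-2}\asymp1$.*

*Proof.* Since $u=S_{\kappa u^{n-1}}(1-\alpha+\alpha\chi)$, we have $(1-\alpha_0)e^{-Q}\le u\le1$. Apply the implicit function theorem in $L^\infty(\Omega)$ to
$$u+R_0r(u)=S_0(1-\alpha+\alpha\chi).$$
The linearization $I+R_0q$ has the inverse $I-R_qq$. So $u$ is smooth in $\chi$, with derivatives $\alpha S_qh$ and $-\alpha^2R_q[r''(u)S_qh\,S_q\tilde h]$. The mass balance
$$\int_{\mathbb T}u(1,t)\,dt=\int_{\mathbb T}(1-\alpha+\alpha\chi)\,dt-\iint_\Omega r(u)\tag{2.9}$$
shows that $\Phi$ is smooth. Its linear analogue and (2.7) give $\phi_\chi=p_q(0,\cdot)/(\kappa\alpha)$ and (2.8). ∎

We next estimate the form (2.8) for time-independent coefficients, uniformly in $d$. The product formula in the proof is familiar from the theory of diffusion hitting times [9]. Put
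$$\Gamma_\xi(y)=\frac{e^{-y^2/(4\xi)}}{\sqrt{4\pi\xi}},\qquad m(\omega)=1+\min\{\sigma^2\omega^2,\ d^{1/2}|\omega|^{3/2}\}.$$

**Lemma 2.4.** *Let $q(x)\in[0,Q]$ and $W(x)\asymp1$ be continuous. Then*
$$\iint_\Omega W\,S_qh\,S_q\tilde h=\int_{\mathbb T}(K*h)\,\tilde h\,dt,$$
*where the convolution is over $\mathbb R$ and $K=\int\Gamma_\xi\,d\nu(\xi)$ for a finite positive measure $\nu$ on $(0,\infty)$. Moreover,*
$$\hat K(\omega)=\int e^{-\omega^2\xi}\,d\nu(\xi)\asymp\frac1{m(\omega)},\tag{2.10}$$
$$\sigma^{-1}\mathbf 1_{\{|y|\le2\sigma\}}\lesssim K(y)\lesssim\sigma^{-1}e^{-|y|/(2\sigma)}.\tag{2.11}$$
*Given $\Lambda\ge1$, there is $j_0$ such that, for $\omega\ge1/(\Lambda\sigma)$ and $j\ge1$,*
$$m(j\omega)\gtrsim j^{3/2}m(\omega),\qquad\int_{\xi>(j_0\omega)^{-2}}e^{-\omega^2\xi}\,d\nu\ge\tfrac12\hat K(\omega).\tag{2.12}$$
*In (2.12), $j_0$ and the implied constant may also depend on $\Lambda$.*

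*Proof. Step 1: the Gaussian mixture.* Let $\varphi(x,s)$ solve
$$d\varphi''-\varphi'=(q+s)\varphi,\qquad \varphi(1,s)=1,\qquad \varphi'(1,s)=0.$$
Put $\Delta(s)=\varphi(0,s)-d\varphi'(0,s)$ and $g=\varphi/\Delta$. Then $S_qe^{i\omega t}=g(x,i\omega)e^{i\omega t}$. By Parseval's identity, the required multiplier is $\hat K(\omega)=\int_0^1W|g(x,i\omega)|^2dx$.

For $x<1$, the functions $\Delta$ and $\varphi(x,\cdot)$ are entire of order at most $1/2$, with simple zeros $-\lambda_j$ and $-\mu_j(x)$. The $\lambda_j$ are the eigenvalues of the form
$$\int_0^1(d\psi'^2+q\psi^2)e^{-y/d}dy+\psi(0)^2\quad\text{in }L^2(e^{-y/d}dy).$$
The $\mu_j(x)$ are those of its restriction to functions vanishing on $[0,x]$. Thus $0<\lambda_j\le\mu_j(x)$ by the min-max principle. Hadamard's factorization gives
$$|g(x,i\omega)|^2=g(x,0)^2\prod_j\left[\frac{\lambda_j^2}{\mu_j^2}+\Big(1-\frac{\lambda_j^2}{\mu_j^2}\Big)\frac{\lambda_j^2}{\lambda_j^2+\omega^2}\right].$$
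Each factor is the Laplace transform, at $\omega^2$, of a mixture of a point mass at $0$ and an exponential law of mean $\lambda_j^{-2}$. Convolving these laws and integrating in $x$ yields a measure $\nu$ on $[0,\infty)$ with $\hat K(\omega)=\int e^{-\omega^2\xi}d\nu$.

For $q=0$ we have $\varphi=1+s(1-w_0)+O(s^2)$, and so
$$\Delta(s)=1+s\int_0^1\varphi\,dx=1+s+\tfrac12(1-\sigma^2)s^2+O(s^3).$$
Hence $\sum\lambda_j^{-2}=\sigma^2$ in this case, and $\sum\lambda_j^{-2}\le\sigma^2$ for all $q\ge0$. Since $0<g(x,0)\le1$,
$$\int e^{\xi/(2\sigma^2)}d\nu\lesssim\prod_j\Big(1-\frac1{2\sigma^2\lambda_j^2}\Big)^{-1}\le2.\tag{2.13}$$

*Step 2: the estimate in (2.10).* By (2.6), we may take $q=0$, $W=1$ and $\omega>0$.

Suppose first that $d\ge1$ and $\omega\le d/2$. The identity
$$\varphi'(x)=-\frac{i\omega}d\int_x^1e^{(x-y)/d}\varphi(y)\,dy$$
gives $\|\varphi-1\|_\infty\le\frac14\|\varphi\|_\infty$, so $\|\varphi-1\|_\infty\le\frac13$. Then $|\Delta(i\omega)|\asymp1+\omega$, and $1/\hat K\asymp1+\omega^2\asymp m(\omega)$.

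Otherwise put $\zeta=\sqrt{1+4id\omega}$, $b=\operatorname{Re}\zeta$ and $\rho=(\zeta-1)/(\zeta+1)$. Then $|\rho|<1$ and $b^2(b^2-1)=4d^2\omega^2$. It follows that $b\ge\max\{1,d\}$ and $b\asymp|\zeta|\asymp\sqrt{1+d\omega}$. Explicitly,
$$g(x,i\omega)=\frac{2e^{(1-\zeta)x/(2d)}}{1+\zeta}\cdot\frac{1+\rho e^{-\zeta(1-x)/d}}{1-\rho^2e^{-\zeta/d}}.$$
The modulus of the last fraction is bounded above, and it is bounded below for $x\le1/2$. Therefore
$$\frac1{\hat K}\asymp b^2\Big(1+\frac{b-1}d\Big)=b^2+\frac{4d\omega^2}{b+1}\asymp1+d\omega+\min\{d\omega^2,d^{1/2}\omega^{3/2}\}.$$
The term $d\omega$ can be dropped, because $d\omega\ge1$ implies $\omega\ge d/2$ in the present case. If $d\le1$, then $\sigma^2\asymp d$. If $d\ge1$ and $\omega\ge d/2$, the last minimum and the one in $m$ are both comparable to $d^{1/2}\omega^{3/2}$. This proves (2.10). Since $\hat K\to0$, the measure $\nu$ has no atom at $0$.

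*Step 3: the remaining bounds.* By (2.3), $d^{1/2}\gtrsim\sigma^{3/2}$. So the minimum in $m(\omega)$ is bounded below for $\omega\ge1/(\Lambda\sigma)$, which gives the first part of (2.12). The second part follows because, for large $j_0$,
$$\nu\big((0,(j_0\omega)^{-2}]\big)\le e\hat K(j_0\omega)\le\tfrac12\hat K(\omega).$$

Now take $\Lambda=1$ and $\omega=1/\sigma$, so that $\hat K(\omega)\asymp1$. For $\xi>\sigma^2/j_0^2$ and $|y|\le2\sigma$, we have $\Gamma_\xi(y)\gtrsim\sigma^{-1}e^{-\xi/\sigma^2}$. With (2.12), this gives the lower bound in (2.11).

For the upper bound, $m(\omega)\gtrsim1+|\sigma\omega|^{3/2}$ implies $K\le\int\hat K\lesssim1/\sigma$. For $|y|\ge\sigma$, use (2.13) and
$$\Gamma_\xi(y)\le|y|^{-1}e^{-y^2/(8\xi)}\le|y|^{-1}e^{\xi/(2\sigma^2)}e^{-|y|/(2\sigma)}.\qquad∎$$

**Lemma 2.5.** *Each $\phi_\chi$, $\chi\in X$, is continuous, and $\chi\mapsto\phi_\chi$ is Lipschitz from $L^1$ to $L^\infty$. If $\chi,\tilde\chi\in X$ and $h=\tilde\chi-\chi\ge0$, then for all $t$,*
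$$\frac1\sigma\int_{-2\sigma}^{2\sigma}h(t-y)\,dy\lesssim\phi_\chi(t)-\phi_{\tilde\chi}(t)\lesssim\frac1\sigma\int_{\mathbb R}e^{-|y|/(2\sigma)}h(t-y)\,dy.\tag{2.14}$$

*Proof.* Integrate (2.8) along the segment from $\chi$ to $\tilde\chi$, with an arbitrary $\tilde h\ge0$. By (2.5) and Lemma 2.4 with $q=Q$ and $q=0$, inequality (2.14) holds almost everywhere. Comparing two arbitrary controls with their minimum gives the Lipschitz property, with a constant depending on $T$ and $\sigma$. Since $\phi_{\chi(\cdot+y)}=\phi_\chi(\cdot+y)$, it follows that $\|\phi_\chi(\cdot+y)-\phi_\chi\|_\infty\to0$ as $y\to0$. Thus $\phi_\chi$ has a continuous representative. ∎

By shift invariance, an arc can be lengthened at either end at the same cost. Hence
$$\beta(y):=\frac{\partial}{\partial y}\Phi[[0,y]]=\phi_{[0,y]}(y)=\phi_{[0,y]}(0).\tag{2.15}$$
For $T\ge4\sigma$ and $0\le y\le\tilde y\le T$, inequality (2.14) at $t=0$ gives
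$$0\le\beta(y)-\beta(\tilde y)\lesssim\frac1\sigma\int_y^{\tilde y}e^{-\min\{s,T-s\}/(2\sigma)}\,ds.\tag{2.16}$$

**Definition 2.2.** A *filling* is a measure-preserving map $\ell:\mathbb T\to[0,T]$ such that the sets $H_y=\{\ell<y\}$ are arcs up to null sets, and almost every $t$ is an endpoint of $H_{\ell(t)}$.

The next lemma is a continuous form of the greedy lower bound for submodular functions [5]. Related calibrations for nonlocal perimeters appear in [13].

**Lemma 2.6.** *Let $T\ge4\sigma$, let $\ell$ be a filling, and let $A\subset\mathbb T$ be measurable. Then*
$$\Phi[A]-\Phi[\emptyset]-\int_A\beta(\ell)\,dt\gtrsim\frac1\sigma\Big|\{(s,t)\in A^c\times A:\ \ell(s)<\ell(t),\ \operatorname{dist}(s,t)\le2\sigma\}\Big|.\tag{2.17}$$

*Proof.* Sum the increments of $y\mapsto\Phi[A\cap H_y]$ over a uniform partition of $[0,T]$, and let the mesh tend to zero. By the Lipschitz property in Lemma 2.5,
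$$\Phi[A]-\Phi[\emptyset]=\int_A\phi_{A\cap H_{\ell(t)}}(t)\,dt.$$
Now apply the lower bound in (2.14) to $A\cap H_{\ell(t)}\subset H_{\ell(t)}$, and use $\phi_{H_{\ell(t)}}(t)=\beta(\ell(t))$. ∎

**Lemma 2.7.** *There is $\Lambda\ge4$, depending only on $n,\theta,\kappa_0,\alpha_0$, such that for $T\ge\Lambda\sigma$ every set $A$ that minimizes $\Phi$ on $X_\theta$ is an arc.*

*Proof. Step 1: a perimeter bound.* Let $P$ be the measure of the set of pairs $(s,t)\in A^c\times A$ at distance at most $2\sigma$. Since $|A\setminus(A+y)|=|(A+y)\setminus A|$, half of these pairs have $s\in(t-2\sigma,t)$.

Average (2.17) over the fillings $\ell(t)=(t-t_0)\bmod T$. Each pair with $s\in(t-2\sigma,t)$ is counted for at least half of the values of $t_0$. Using optimality and (2.16), we get
$$\frac P\sigma\lesssim\Phi[A]-\Phi[\emptyset]-\theta\int_0^T\beta\le\frac1T\int_0^{\theta T}\!\!\int_{\theta T}^T(\beta(y)-\beta(\tilde y))\,d\tilde y\,dy\lesssim\sigma.\tag{2.18}$$
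The last step uses that the pairs $(y,\tilde y)$ with $y<s<\tilde y$ have measure at most $T\min\{s,T-s\}$.

*Step 2: long arcs that are almost full or almost empty.* Divide $\mathbb T$ into equal cells of length $l\in[\sigma/2,\sigma]$. Call a cell full if at least half of it lies in $A$, and let $A_0$ be the union of the full cells.

A cell that meets $A\triangle A_0$ in measure $\eta$ contributes at least $\eta l/2$ to $P$. A full cell next to a non-full cell contributes at least $l^2/4$. By (2.18), $|A\triangle A_0|\lesssim\sigma$, and $A_0$ has at most $M$ components. For large $\Lambda$, there are therefore arcs $I\subset A_0$ and $O\subset A_0^c$ of length $\gtrsim T$.

*Step 3: long arcs that are exactly full or empty.* The first-order optimality condition gives a number $\lambda_*$ with $\phi_A\le\lambda_*$ a.e. on $A$ and $\phi_A\ge\lambda_*$ a.e. on $A^c$.

Choose a full cell and an adjacent non-full cell. Their union meets both $A$ and $A^c$ in measure at least $\sigma/4$. Note that $\phi_{\mathbb T}\equiv\beta(T)$ and $\phi_\emptyset\equiv\beta(0)$. So (2.14) gives $\phi_A-\beta(T)\gtrsim1$ and $\beta(0)-\phi_A\gtrsim1$ on this union. Consequently,
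$$\lambda_*-\beta(T)\gtrsim1,\qquad\beta(0)-\lambda_*\gtrsim1.$$

Split $I$ into $N$ equal arcs. One of them meets $A^c$ in measure $\lesssim\sigma/N$. On its middle third $I_0$, inequality (2.14) gives
$$\phi_A-\beta(T)\lesssim\frac1N+e^{-|I|/(6N\sigma)}.$$
Choose first $N$ and then $\Lambda$ large. Then $\phi_A<\lambda_*$ on $I_0$, so $I_0\subset A$ up to a null set. In the same way we find an arc $O_0\subset A^c$. Both arcs have length $\gtrsim T$.

*Step 4: comparison with an arc.* The complement of $I_0\cup O_0$ consists of two arcs $Y_1,Y_2$. Let $A^*$ be the arc that contains $I_0$, avoids $O_0$ and satisfies $|A^*\cap Y_i|=|A\cap Y_i|$. On each $Y_i$, let $z$ be the arc-length coordinate that increases from $I_0$ to $O_0$ and vanishes at the endpoint of $A^*$.

Define a filling by traversing first $I_0$, then $Y_1\cup Y_2$ in the order of increasing $z$, and finally $O_0$. Then $A^*=H_{\theta T}$. On $Y_1\cup Y_2$ we have $|\ell-\theta T|\le2|z|$ and $\min\{\ell,T-\ell\}\gtrsim T$.

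Put $h=\mathbf 1_A-\mathbf 1_{A^*}$ and $\mathcal N=\int_{Y_1\cup Y_2}|z||h|$. Since $h$ has mean zero and vanishes outside $Y_1\cup Y_2$, (2.16) gives
$$\Big|\int_{\mathbb T}h\,\beta(\ell)\Big|\lesssim\sigma^{-1}e^{-T/(M\sigma)}\mathcal N.\tag{2.19}$$

Let $n_i(y)$ be the measure of the set of $z$ with $z\in Y_i\setminus A$ and $z+y\in Y_i\cap A$. Counting the pairs in which a point of $A^c$ precedes a point of $A$ gives
$$\int_0^Tn_i(y)\,dy=\int_{Y_i}zh=\int_{Y_i}|z||h|.$$
Splitting a step of length $Ny$ into $N$ equal steps shows that $n_i(Ny)\le Nn_i(y)$ for every integer $N\ge1$. With $N=\lceil T/\sigma\rceil$, this yields $\int_0^Tn_i\le N^2\int_0^\sigma n_i$. Hence the set of pairs in (2.17) has measure at least $\mathcal N/N^2$.

Finally, $\Phi[A^*]-\Phi[\emptyset]=\int_{A^*}\beta(\ell)$. So (2.17) and (2.19) imply
$$0\ge\Phi[A]-\Phi[A^*]\ge\frac{\mathcal N}\sigma\Big(\frac{\sigma^2}{MT^2}-Me^{-T/(M\sigma)}\Big).$$
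For large $\Lambda$ the bracket is positive. Thus $\mathcal N=0$ and $A=A^*$. ∎

We now fix this $\Lambda$. The next proof perturbs a quadratic problem, in the spirit of [3, Theorem III]. It uses the Riesz inequality on the circle [1, 6]: if $K_0$ is bounded, even, $T$-periodic and nonincreasing on $[0,T/2]$, then $\iint_{A\times A}K_0(t-s)\,ds\,dt$ is maximized by arcs among all sets of a given measure.

**Lemma 2.8.** *There is $\delta>0$, depending only on $n,\theta,\kappa_0,\alpha_0$, such that for $T\le\Lambda\sigma$ and $\varepsilon\le\delta$ every set $A$ that minimizes $\Phi$ on $X_\theta$ is an arc.*

*Proof. Step 1: the coefficients are almost stationary.* Let $|h|\le1$ have mean zero, and take $q=0$ in the proof of Lemma 2.4. The expansion in normalized eigenfunctions $\psi_j$ gives $g(0,s)=\sum_j\psi_j(0)^2/(\lambda_j+s)$. Therefore
$$S_0h(0,t)=\sum_j\psi_j(0)^2\int_0^\infty e^{-\lambda_jy}h(t-y)\,dy.$$
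Each integral has modulus at most $\min\{1/\lambda_j,T\}\le2/(\lambda_j+1/T)$. Thus $|S_0h|\le2g(0,1/T)$ at $x=0$, and then on $\Omega$ by the maximum principle.

For $s>0$, testing the equation for $g$ with $g$ gives $d\|g'\|_2^2+s\|g\|_2^2\le g(0,s)$. Together with $g(0,s)^2\le\|g\|_2^2+2\|g\|_2\|g'\|_2$, this implies $g(0,s)\le1/s+1/\sqrt{ds}$. Hence
$$\|S_0h\|_\infty\le\min\{1,2T+2\sqrt{T/d}\}\lesssim\min\{1,\sqrt T/\sigma\}.$$

Let bars denote the quantities of Lemma 2.3 for the constant control $\theta$. For $\chi\in X_\theta$, we have $u-\bar u=\alpha S_{\tilde q}(\chi-\theta)$ with a difference quotient $0\le\tilde q\le Q$. So $\|u-\bar u\|_\infty\lesssim\alpha\min\{1,\sqrt T/\sigma\}$, and Lemma 2.2 gives
$$\|q-\bar q\|_\infty+\|W-\bar W\|_\infty\lesssim\varepsilon.\tag{2.20}$$

*Step 2: the nonquadratic remainder.* Let $K$ be the kernel of Lemma 2.4 for $\bar q,\bar W$. Put
$$B[\chi]=\int_{\mathbb T}(K*\chi)\chi,\qquad E=\Phi+\tfrac12B,\qquad\omega=\frac{2\pi}T,\qquad\gamma=\frac1{Tm(\omega)}.$$
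If $h$ has mean zero and Fourier coefficients $h_j$, then (2.10) and (2.12) give
$$\|S_{\bar q}h\|_2^2\asymp T\sum_{j\ne0}\frac{|h_j|^2}{m(j\omega)}\lesssim\gamma\|h\|_1^2.$$
By (2.6), (2.8) and (2.20), for $\chi\in X_\theta$ and $h,\tilde h$ of mean zero,
$$|E''[\chi](h,\tilde h)|\lesssim\varepsilon\gamma\|h\|_1\|\tilde h\|_1.\tag{2.21}$$

Let $A^*=[-\theta T/2,\theta T/2]$, and let $e_*$ be the continuous density of $E'[A^*]$. The function $e_*(\cdot+y)-e_*$ has mean zero. It is the difference of the densities at two translates of $A^*$, so by (2.21) its oscillation is $\lesssim\varepsilon\gamma|y|$. Thus $e_*$ has Lipschitz constant $\lesssim\varepsilon\gamma$. As in (2.15), it takes the same value at both endpoints of $A^*$.

Shift $A$ so that $Z:=\int_Ae^{i\omega t}dt$ is real and nonnegative. Put
$$h=\mathbf 1_A-\mathbf 1_{A^*},\qquad\mathcal N=\int_{\mathbb T}|h|\operatorname{dist}(t,\partial A^*)\,dt.$$
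The points within distance $y$ of $\partial A^*$ have measure at most $4y$, so $\|h\|_1^2\le8\mathcal N$. Taylor's formula now gives
$$|E[A]-E[A^*]|\lesssim\varepsilon\gamma(\mathcal N+\|h\|_1^2)\lesssim\varepsilon\gamma\mathcal N.\tag{2.22}$$

*Step 3: the quadratic part.* With $\varrho=e^{-\omega^2\xi}$, Poisson summation and Jacobi's triple product give
$$T\sum_{j\in\mathbb Z}\Gamma_\xi(y+jT)=\prod_{j\ge1}(1-\varrho^{2j})(1+2\varrho^{2j-1}\cos\omega y+\varrho^{4j-2}).$$
This is an increasing function of $\cos\omega y$. If $\xi>(j_0\omega)^{-2}$, differentiating only the factor $j=1$ shows that its derivative with respect to $\cos\omega y$ is $\gtrsim\varrho$.

Integrate against $\nu$ and use (2.12). It follows that the function $\sum_jK(y+jT)-M^{-1}\gamma\cos\omega y$ is even and nonincreasing on $[0,T/2]$. The Riesz inequality yields
$$B[A^*]-B[A]\gtrsim\gamma(Z_*^2-Z^2),\qquad Z_*=\int_{A^*}\cos\omega t\,dt=\frac{T\sin\pi\theta}\pi.$$
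Moreover,
$$Z_*-Z=\int_{\mathbb T}|h|\,|\cos\omega t-\cos\pi\theta|\,dt\gtrsim\frac{\mathcal N}T.$$
Combining these estimates with (2.22), we obtain
$$0\ge\Phi[A]-\Phi[A^*]\ge\gamma\mathcal N(M^{-1}-M\varepsilon).$$
For small $\delta$ this forces $A=A^*$. ∎

*Proof of Theorem 2.1.* Let $\langle\cdot\rangle$ denote the time average. The function $\langle u\rangle$ solves the stationary version of (2.4) with $f=r$, inlet value $1-\alpha+\alpha\theta$ and source $F=r(\langle u\rangle)-\langle r(u)\rangle$. This source vanishes for $n=1$, and it is nonnegative for $n<1$ by Jensen's inequality. Comparison with the steady state proves 1) and 2).

Let $n>1$. The states of two controls satisfy $\|u-\tilde u\|_2\lesssim\|S_0(\chi-\tilde\chi)\|_2$. Since $S_0$ is compact, (2.9) shows that $\Phi$ is weak-$*$ continuous on the compact set $X_\theta$. Hence a minimizer exists. By (2.6), (2.8) and (2.10),
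$$-\Phi''[\chi](h,h)\asymp T\sum_{j\in\mathbb Z}\frac{|h_j|^2}{m(2\pi j/T)}.\tag{2.23}$$
So $\Phi$ is strictly concave, and every minimizer is an extreme point of $X_\theta$, that is, an indicator function. This proves 3).

Under (a) or (b), Lemma 2.7 or Lemma 2.8 shows that every minimizer is an arc. All arcs of length $\theta T$ have the same cost, which proves 4). ∎

**Remark 2.1.** Condition (a) holds for any fixed period when $D$ is small, and for any fixed $D$ when the period is long. Condition (b) holds for *all* $D$ and $\tau$ when $\alpha$ is small, or when $n=2$ and $\kappa\alpha$ is small. It also holds for all $\alpha\le\alpha_0$ when $T/\sigma^2$ is small.

## 3 Stirred tanks and plug flow sections in series

Axial mixing is also commonly modeled by ideal reactors in series. Consider $N$ units with residence times $\vartheta_i>0$. Their reaction rates $r_i\in C^1[0,\infty)$ are convex and nondecreasing, with $r_i(0)=0$. Put $u_0=C_{A_0}$, and let $u_i$ be the $\tau$-periodic outlet concentration of unit $i$. Each unit is of one of two types.

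- A *plug flow section* satisfies $u_i(t)=P_i(u_{i-1}(t-\vartheta_i))$, where $P_i$ is the time-$\vartheta_i$ flow of $\dot z=-r_i(z)$. We put $G_i=P_i^{-1}$.
- A *stirred tank* satisfies $\vartheta_i\dot u_i=u_{i-1}-G_i(u_i)$, where $G_i(\xi)=\xi+\vartheta_ir_i(\xi)$.

The derivative $P_i'=\exp(-\int_0^{\vartheta_i}r_i'(z)\,dt)$ lies in $(0,1]$ and is nonincreasing in the initial value. So in both cases $G_i$ is increasing and convex, and
$$\langle G_i(u_i)\rangle=\langle u_{i-1}\rangle.\tag{3.1}$$

The period map of a tank is a contraction of $[0,C_{max}]$, so its periodic response exists and is unique. The difference of two responses satisfies
$$\vartheta_i\dot w_i=w_{i-1}-b(t)w_i\tag{3.2}$$
with a bounded function $b\ge1$. Thus every unit preserves order, is injective, and is nonexpansive in $L^1$.

**Problem 3.1.** Minimize $J[C_{A_0}]=v\langle u_N\rangle$ over $\mathcal U_\tau$.

**Theorem 3.1.** *Consider any such series and any $\tau>0$.*

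1) *The single pulse $C_*$ is optimal for Problem 3.1.*

2) *If the series contains a stirred tank, and the reaction rate in the first tank is strictly convex, then the shifts of $C_*$ are the only optimal controls.*

For $0\le a\le\tau$, let $U_i^a$ be the response of unit $i$ to the periodic feed equal to $C_{max}$ on $[0,a)$ and to $C_{min}$ on $[a,\tau)$. The mean $\langle U_i^a\rangle$ is continuous and strictly increasing in $a$. Hence every admissible control determines unique numbers $a_i\in(0,\tau)$ with
$$\langle U_i^{a_i}\rangle=\langle u_i\rangle.$$
In particular, $a_0=\theta\tau$. The proof of the following lemma adapts the idea of Kolmogorov's comparison theorem [12], which is to count intersections with all translates of an extremal function.

**Lemma 3.2.** *Let $i\ge1$ and $U=U_i^{a_i}$. Then $\langle G(u_i)\rangle\le\langle G(U)\rangle$ for every function $G$ that is continuous and convex on an interval containing the ranges of $u_i$ and $U$.*

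*Proof.* If none of the first $i$ units is a tank, then $U$ takes two values and $u_i$ lies between them. Bounding $G$ by its chord proves the claim.

Otherwise $u_i$ and $U$ are continuous. We replace the control by $(1-\eta)C_{A_0}+\eta\overline C$ and let $\eta\to0$ at the end. So we may assume that it stays away from $C_{min}$ and $C_{max}$.

*Step 1: counting zeros.* Call a periodic function *simple* if it is positive on an open arc and negative on the interior of the complementary arc, both being nonempty. Let $\tilde u_j$ be the response to any periodic feed with values in $(C_{min},C_{max})$, and put
$$w_j^s(t)=U_j^{a_i}(t-s)-\tilde u_j(t).$$
The function $w_0^s$ is simple, with positive arc $(s,s+a_i)$. A plug flow section only shifts the sign pattern.

Suppose that unit $j$ is a tank and $w_{j-1}^s$ is simple. By (3.2), the function $w_j^s\exp(\int b/\vartheta_j)$ is strictly increasing on the closed positive arc of $w_{j-1}^s$, and strictly decreasing on the closed negative arc. Thus $w_j^s$ has at most one zero in each of these arcs. If it takes both signs, it is simple, and its upward crossing lies in the open positive arc of $w_{j-1}^s$.

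A tank maps a function of one sign with finitely many zeros to a function without zeros. By induction, $w_i^s$ has at most two zeros per period.

Apply this with constant feeds. Every level strictly between the steady outputs for $C_{min}$ and $C_{max}$ is then attained by $U$ at most twice per period. This covers all values of $u_i$ and all levels in $(\min U,\max U)$. Each level $\lambda\in(\min U,\max U)$ is therefore attained exactly once on each of the two arcs joining a minimum point and a maximum point. We obtain continuous inverse branches $y_\uparrow(\lambda)$, which is increasing, and $y_\downarrow(\lambda)$, which is decreasing.

*Step 2: the crossings move forward.* Now take $\tilde u_j=u_j$. The function $w_i^s$ has mean zero, and it is not identically zero by injectivity. So it takes both signs, and by order preservation so does every $w_j^s$ with $j\le i$. All these functions are therefore simple.

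Let $t_j^+(s)$ and $t_j^-(s)$ be their upward and downward crossings. These are continuous self-maps of the circle: for a tank this follows from the joint continuity of $w_j^s(t)$, and for a plug flow section by shifting.

Two continuous circle maps that never coincide have the same degree. We have $t_0^+(s)=s$ and $t_j^+(s)\ne t_j^-(s)$, and for a tank also $t_j^+(s)\ne t_{j-1}^+(s)$. Hence all these maps have degree one. In particular, $t_i^+$ and $t_i^-$ are onto, so the range of $u_i$ lies in that of $U$.

By Step 1, for each $t$ there are at most two shifts $s$ with $U(t-s)=u_i(t)$. Each of the maps $t_i^\pm$ supplies at least one, and they supply different ones. Thus both maps are increasing homeomorphisms. Denote their inverses by $s^\pm$.

*Step 3: comparing distributions.* If $u_i$ is constant, Jensen's inequality proves the lemma. Otherwise let $\min u_i<\lambda_1<\lambda_2<\max u_i$. Choose an interval $[t_1,t_2]$ on which $u_i$ passes from $\lambda_1$ to $\lambda_2$, taking values strictly between them in the interior.

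On this interval, the continuous function $t-y_\uparrow(u_i(t))$ coincides modulo $\tau$ with one of $s^\pm(t)$, so it is increasing. Hence
$$t_2-t_1\ge y_\uparrow(\lambda_2)-y_\uparrow(\lambda_1).$$
The same argument with $y_\downarrow$ applies to a passage from $\lambda_2$ down to $\lambda_1$. Adding the two inequalities gives, over one period,
$$|\{\lambda_1<u_i<\lambda_2\}|\ge|\{\lambda_1<U<\lambda_2\}|.$$
So, as measures on $(\min u_i,\max u_i)$, the distribution of $u_i$ dominates that of $U$.

Let $l$ be the affine function that agrees with $G$ at $\min u_i$ and $\max u_i$. Then $G-l\le0$ between these points and $G-l\ge0$ outside. Therefore $\langle(G-l)(u_i)\rangle\le\langle(G-l)(U)\rangle$. Since $u_i$ and $U$ have the same mean, the lemma follows. ∎

*Proof of Theorem 3.1.* By (3.1) and Lemma 3.2,
$$\langle U_{i-1}^{a_{i-1}}\rangle=\langle G_i(u_i)\rangle\le\langle G_i(U_i^{a_i})\rangle=\langle U_{i-1}^{a_i}\rangle.\tag{3.3}$$
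Thus $a_0\le a_1\le\dots\le a_N$. Hence $\langle u_N\rangle=\langle U_N^{a_N}\rangle\ge\langle U_N^{a_0}\rangle$, which proves 1).

For 2), let the control be optimal. Then all $a_i$ equal $a_0$, and (3.3) is an equality. Let $i$ be the first tank and $U=U_i^{a_0}$. By Lemma 3.2, the continuous function
$$\lambda\mapsto\langle(U-\lambda)_+\rangle-\langle(u_i-\lambda)_+\rangle$$
is nonnegative. Its integral against the measure $dG_i'$ equals $\langle G_i(U)\rangle-\langle G_i(u_i)\rangle=0$. This measure has full support by strict convexity, so the function vanishes identically. Hence $u_i$ and $U$ have the same minimum and the same maximum.

The input $U_{i-1}^{a_0}$ takes two values $b_-<b_+$, and $b_-\le u_{i-1}\le b_+$. The function $U$ rises from its minimum to its maximum in time $a_0$ along $\vartheta_i\dot z=b_+-G_i(z)$. It returns in time $\tau-a_0$ along $\vartheta_i\dot z=b_--G_i(z)$.

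Consequently, $u_i$ needs at least $a_0$ for the ascent, with equality only if $u_{i-1}=b_+$ almost everywhere during it. It needs at least $\tau-a_0$ for the descent, with equality only if $u_{i-1}=b_-$. The two passages fit into one period, so equality holds in both. Thus $u_{i-1}$ is a shift of $U_{i-1}^{a_0}$, and by injectivity the control is a shift of $C_*$. ∎

**Remark 3.1.** The case $N=1$ with a plug flow section and $r_1(\xi)=k\xi^n$, $n>1$, is the model of [14, Section 2], where all admissible bang-bang controls are optimal. Adding one tank with the same kinetics, however small, leaves only the single pulse.

## 4 Case study

We compare feeding strategies for the DFTR with $n>1$. The gradient $\phi_\theta$ at the constant control is constant. So Taylor's formula and (2.23) give, for all $D$, $\tau$ and all admissible controls,
$$J[\overline C]-J[C_{A_0}]\asymp vC_{max}\kappa\alpha^2\sum_{j\ne0}\frac{|\chi_j|^2}{m(2\pi j/T)},\tag{4.1}$$
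where $\chi_j$ are the Fourier coefficients of the scaled control.

The sum is at most $1/m(2\pi/T)$, and the single pulse has $|\chi_1|=\sin(\pi\theta)/\pi$. Thus, even when neither (a) nor (b) holds, the single pulse attains a fraction of the best possible gain that is bounded below independently of $D$ and $\tau$.

The data of [14, Section 4] correspond to $n=2$, $\kappa=0.15$, $\alpha=2/3$, $\theta=1/2$ and $T=1$. For the PFR, a feed with $N$ equal, equally spaced pulses per period improves on the steady feed by $2.07\,\%$, whatever the value of $N$.

For $D>0$, formula (4.1) shows that the gain of this feed is of order $1/m(2\pi N)$, which decays like $N^{-3/2}$. So optimal controls of the PFR can lose almost all of their advantage under arbitrarily weak dispersion. By Theorem 2.1, the single pulse is the unique optimal feed for these data, up to shifts, at all sufficiently large Péclet numbers $vL/D$.

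## 5 Conclusion and future work

For the DFTR, the steady feed is optimal when $n\le1$, and all optimal feeds are bang-bang when $n>1$. In the latter case the single pulse is the unique optimum, up to shifts, under condition (a) or (b). For reactors in series with convex nondecreasing kinetics, the single pulse is always optimal.

We have not proved that the single pulse is optimal for the DFTR when both conditions fail. This can happen only for intermediate periods $\sigma^2\lesssim T<\Lambda\sigma$ and amplitudes that are not small. Theorem 3.1 suggests that it is optimal there too, but the zero-counting argument does not carry over when material can move upstream. We have also not evaluated $\Lambda$ and $\delta$ numerically. Controlled flow-rates and non-isothermal kinetics in the presence of dispersion remain open.

## References

[1] Baernstein, A., Taylor, B.A.: Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space. Duke Math. J. 43, 245–268 (1976)

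[2] Bayen, T., Rapaport, A., Tani, F.-Z.: Optimal periodic control for scalar dynamics under integral constraint on the input. Math. Control Relat. Fields 10, 547–571 (2020)

[3] Bogosel, B., Mazari-Fouquer, I., Nadin, G.: Optimisation of space-time periodic eigenvalues. arXiv:2501.02900 (2025)

[4] Danckwerts, P.V.: Continuous flow systems. Distribution of residence times. Chem. Eng. Sci. 2, 1–13 (1953)

[5] Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, 69–87. Gordon and Breach (1970)

[6] Friedberg, R., Luttinger, J.M.: Rearrangement inequality for periodic functions. Arch. Ration. Mech. Anal. 61, 35–44 (1976)

[7] Grabmüller, H., Hoffmann, U., Schädlich, K.: Prediction of conversion improvements by periodic operation for isothermal plug-flow reactors. Chem. Eng. Sci. 40, 951–960 (1985)

[8] Guilmeau, T., Rapaport, A.: Singular arcs in optimal periodic control problems with scalar dynamics and integral input constraint. J. Optim. Theory Appl. 195, 548–574 (2022)

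[9] Kent, J.T.: Eigenvalue expansions for diffusion hitting times. Z. Wahrsch. Verw. Gebiete 52, 309–319 (1980)

[10] Marković, A., Seidel-Morgenstern, A., Petkovska, M.: Evaluation of the potential of periodically operated reactors based on the second order frequency response function. Chem. Eng. Res. Des. 86, 682–691 (2008)

[11] Massas, R., Margaliot, M.: Gain of entrainment in nonlinear cascades. arXiv:2608.15214 (2026)

[12] Kolmogorov, A.N.: On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. Amer. Math. Soc. Transl. (1) 2, 233–243 (1962)

[13] Pagliari, V.: Halfspaces minimise nonlocal perimeter: a proof via calibrations. arXiv:1905.00623 (2019)

[14] Yevgenieva, Ye., Zuyev, A., Benner, P., Seidel-Morgenstern, A.: Periodic optimal control of a plug flow reactor model with an isoperimetric constraint. J. Optim. Theory Appl. (2024), doi:10.1007/s10957-024-02439-w. Numbering follows arXiv:2308.04804

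[15] Yevgenieva, Ye., Zuyev, A., Prieur, C., Benner, P.: Exponential decay for a boundary-controlled nonlinear parabolic reactor model. arXiv:2603.23151 (2026)
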